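# Exact Optimality of Vector Gaussian Multiple Descriptions with Distinct Rate Weights and Lightly Weighted Intermediate Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $L$ descriptions of a vector Gaussian source with individual and central receivers, Zhang, Kleijn and Østergaard gave conditions under which a Gaussian test channel with layered noise correlation minimizes a weighted sum rate. We ask whether Gaussian test channels remain optimal when the other $2^L-L-2$ receivers are given small weights. If those conditions hold and the rate weights are distinct, we prove that they remain exactly optimal for all sufficiently small perturbations of the weights. This determines a nonempty open set of supporting hyperplanes of the rate-distortion region with all $2^L-1$ receivers. Under the same assumptions, a code within $\eta$ of the optimum for the individual and central receivers has all its distortions determined to within $O(\sqrt\eta)$. The converse uses auxiliary variables that depend on the earlier descriptions as well as on the source. An assumption on the weights is necessary: for a scalar source with three equal rate weights, Gaussian test channels become suboptimal under arbitrarily small perturbations.

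**Index Terms.** Multiple description coding, rate-distortion region, entropy power inequality, transportation inequality.

## I. Introduction

Multiple description coding protects a source against packet loss by encoding it into $L$ descriptions, any subset of which can be decoded. There is one receiver for each nonempty subset, so the full rate-distortion region involves $L$ rates and $2^L-1$ distortions.

El Gamal and Cover [1] gave an achievable region for two descriptions, and Ozarow [2] proved it tight for a Gaussian source. His converse introduces a noisy copy of the source, given which the outputs of the optimal test channel are independent. The achievable region was extended to $L$ descriptions in [3].

For $L\ge3$, exact results have mostly required discarding receivers or imposing symmetry. With individual and central receivers, Wang and Viswanath [4] found the sum rate for a vector source, and Chen [5] found the rate region for a scalar source. Certain supporting hyperplanes are known for hierarchical receivers [6], and the sum rate is known for tree-structured receivers [7]. Symmetric constraints are treated in [8], [9], and some special asymmetric regimes in [10]. The general symmetric problem is solved to within a constant gap [11].

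Our starting point is the work of Zhang, Kleijn and Østergaard [12] on weighted sum rates for a vector source with individual and central receivers. They use a chain of noisy copies of the source, ordered according to the rate weights. Their bound is attained by *layered* test channels, in which the noise of a description has the same correlation with the noises of all earlier descriptions. Giving weight to the intermediate receivers destroys this pattern in general. A noisy copy of the source then no longer makes a description independent of its predecessors.

We ask whether the optimality of Gaussian test channels survives. Theorem 2.2 shows that it does near every layered optimum with distinct rate weights. It gives the exact support function on an open set of directions in which every receiver has positive weight and every description has positive rate. To our knowledge, no such set was known for any $L\ge3$. Corollary 2.3 shows that, at these layered optima, the distortions of the unconstrained receivers are forced. The closest earlier result of that kind is in [9], where the smallest intermediate distortions of sum-rate-optimal codes are found in a symmetric scalar setting. Proposition 2.5 shows that Theorem 2.2 fails for a scalar source when three weights coincide.

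The converse replaces the $j$th noisy copy of the source by the sum of that copy and a small linear function of the reconstructions from descriptions $1,\dots,j-1$. This restores conditional independence. However, for an arbitrary code the new variable is not Gaussian, and its entropy enters the bound with the unfavorable sign. We show that its non-Gaussianity is paid for by the slack in the other steps of the converse. Distinct weights make the chain of [12] strictly ordered, and the gaps in the chain allow this estimate to pass from one description to the next. The use of Talagrand's inequality to transfer approximate Gaussianity in a converse follows Polyanskiy and Wu [13].

We write $[j]=\{1,\dots,j\}$, $u_S=(u_l)_{l\in S}$ and $S\cup j=S\cup\{j\}$. The symbols $\prec,\preceq$ denote the positive definite and semidefinite orders. For a matrix, $|\cdot|$ is the determinant and $\|\cdot\|$ is the operator norm. Logarithms are natural.

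## II. Problem Formulation and Main Results

### A. Problem Formulation

Let $L\ge3$, and let $x[1],x[2],\dots$ be i.i.d. $\mathcal N(0,K_x)$ in $\mathbb R^d$ with $K_x\succ0$. A code of length $n$ consists of finite-valued descriptions $C_l=f_l(x^n)$, $l\in[L]$. The rate $R_l$ is $1/n$ times the logarithm of the $l$th codebook size. For nonempty $S\subseteq[L]$, the distortion is the averaged error covariance
$$D_S=\frac1n\sum_{m=1}^n\operatorname{Cov}\big[x[m]\,\big|\,C_S\big].$$
The rate-distortion region is the closure of the set of tuples that dominate $((R_l),(D_S))$ for some code. It is convex by time sharing.

For positive weights $\beta=(\beta_l)$ and symmetric matrices $\Lambda=(\Lambda_S)$, the cost of a code is
$$J(\beta,\Lambda)=\sum_l\beta_lR_l+\sum_S\operatorname{tr}(\Lambda_SD_S).$$
When all $\Lambda_S\succeq0$, let $\Phi(\beta,\Lambda)$ be the infimum of $J$ over all codes of all lengths. This function specifies the supporting hyperplanes of the region. We call $S$ *intermediate* if $1<|S|<L$.

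### B. Gaussian Description Scheme

A Gaussian test channel is $u_l=x+w_l$, where $(w_1,\dots,w_L)\sim\mathcal N(0,K)$ is independent of $x$ and $K\succ0$ has blocks $K_{kl}$. Let $Q$ be the law of $(x,u)$, and put
$$\ell_S(u_S)=\mathbb E_Q[x|u_S],\qquad \Theta_S(K)=\operatorname{Cov}_Q[x|u_S],\qquad r_j(K)=I(u_j;x,u_{[j-1]}).$$
The rates $r_j$ and distortions $\Theta_S$ are achievable [1], [3], [4]. For $\beta_1\ge\dots\ge\beta_L$ this is the best corner of the rate region of the test channel. Its cost is
$$G(K;\beta,\Lambda)=\sum_j\beta_jr_j(K)+\sum_S\operatorname{tr}\big(\Lambda_S\Theta_S(K)\big).$$

Call $(\beta^*,K^*)$ a *layered point* if $\beta_1^*\ge\dots\ge\beta_L^*>0$, $K^*\succ0$, and there are $N_2^*,\dots,N_L^*\succ0$ such that, with stars omitted,
$$K_{kj}=-(K_x^{-1}+N_j^{-1})^{-1},\qquad k<j,\tag{1}$$
$$\beta_{j+1}\big(N_j^{-1}+\Theta_{[j]}^{-1}\big)=\beta_j\big(N_{j+1}^{-1}+\Theta_{[j]}^{-1}\big),\qquad 2\le j\le L-1.\tag{2}$$
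These are the layered correlation and proportionality conditions of [12, Theorem 2.3], indexed by description. Layered points exist for every $K_x$ and every ordered $\beta^*$. To obtain one, choose any positive definite diagonal blocks and a sufficiently small $N_2$, and solve (1) and (2) successively.

With a layered point we associate the multipliers $\Lambda^*$ given, again with stars omitted, by
$$\begin{aligned}
2\Lambda_{\{1\}}&=(\beta_1-\beta_2)\Theta_{\{1\}}^{-1}+\beta_2(\Theta_{\{1\}}+N_2)^{-1},\\
2\Lambda_{\{j\}}&=\beta_j(\Theta_{\{j\}}+N_j)^{-1},\qquad j\ge2,\\
2\Lambda_{[L]}&=\beta_L\big(\Theta_{[L]}^{-1}-(\Theta_{[L]}+N_L)^{-1}\big),
\end{aligned}\tag{3}$$
and $\Lambda_S=0$ for intermediate $S$.

**Lemma 2.1.** *Let $(\beta^*,K^*)$ be a layered point. There is a ball around $K^*$ in which, for all $(\beta,\Lambda)$ near $(\beta^*,\Lambda^*)$, the function $G(\cdot\,;\beta,\Lambda)$ has exactly one stationary point $K(\beta,\Lambda)$. This point minimizes $G$ over all $K\succ0$ and is analytic in $(\beta,\Lambda)$. Moreover, $K(\beta^*,\Lambda^*)=K^*$.*

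*Proof.* See Appendix B.

### C. Optimality with Intermediate Receivers

Given a code and a test channel $K$, define the rescaled reconstructions
$$u_l[m]=(K_x+K_{ll})K_x^{-1}\,\mathbb E\big[x[m]\,\big|\,C_l\big].\tag{4}$$
Put $e_S[m]=\mathbb E[x[m]|C_S]-\ell_S(u_S[m])$ and $V_S=\frac1n\sum_m\mathbb E\,e_S[m]e_S[m]^t$. Thus $V_S$ is the distortion that receiver $S$ saves by optimal decoding, compared with combining the individual reconstructions linearly through $\ell_S$. By (4), $V_{\{l\}}=0$.

**Theorem 2.2.** *Let $(\beta^*,K^*)$ be a layered point with $\beta_1^*>\dots>\beta_L^*$. There are $c>0$ and a neighborhood of $(\beta^*,\Lambda^*)$, with the $\Lambda_S$ ranging over symmetric matrices, on which every code of every length satisfies*
$$J(\beta,\Lambda)\ \ge\ G(K;\beta,\Lambda)+c\max_S\operatorname{tr}V_S,\qquad K=K(\beta,\Lambda).\tag{5}$$
*In particular, at every point of this neighborhood with all $\Lambda_S\succeq0$,*
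$$\Phi(\beta,\Lambda)=\min_{K\succ0}G(K;\beta,\Lambda).\tag{6}$$

*Proof.* See Section III.

The points of the neighborhood with all $\Lambda_S\succ0$ form a nonempty open set. On this set, $\Phi$ is analytic by Lemma 2.1. The theorem also has a consequence for the original problem of [12].

**Corollary 2.3.** *Under the assumptions of Theorem 2.2, there is a constant $c_1$ with the following property. If a code satisfies $J(\beta^*,\Lambda^*)\le G(K^*;\beta^*,\Lambda^*)+\eta$, then for every nonempty $S$,*
$$\|D_S-\Theta_S(K^*)\|\le c_1\sqrt\eta,\qquad \operatorname{tr}V_S\le c_1\eta,$$
*where $V_S$ is formed with $K^*$.*

*Proof.* See Section III-D.

The hypothesis holds for any code that meets the individual and central distortions of $K^*$ and has weighted sum rate within $\eta$ of the minimum. The intermediate receivers of such a code can do neither much better nor much worse than those of the layered test channel.

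### D. Scalar Gaussian Source

For $d=1$, the weights $\Lambda$ can be eliminated. Write $K_x=\sigma_x^2$.

**Corollary 2.4.** *Let $d=1$, and let $K^*\succ0$ have entries $K^*_{kj}=-a_j$ for $k<j$, where $0<a_2<\dots<a_L<\sigma_x^2$. There are a neighborhood of $K^*$ among all symmetric $L\times L$ matrices and a nonempty open set of weights with the following property. For every $K$ and $\beta$ in these sets, the minimum of $\sum_l\beta_lR_l$ subject to all $2^L-1$ constraints $D_S\le\Theta_S(K)$ is $\sum_l\beta_lr_l(K)$.*

The layered matrices form a family of dimension $2L-1$, whereas this neighborhood has the full dimension $L(L+1)/2$.

**Proposition 2.5.** *Let $d=1$, and let $(\beta^*,K^*)$ be a layered point at which three of the weights are equal. Every neighborhood of $\Lambda^*$ contains some $\Lambda$, with all $\Lambda_S>0$, such that $\Phi(\beta^*,\Lambda)<\min_KG(K;\beta^*,\Lambda)$.*

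*Proofs.* See Section IV.

## III. Proof of Theorem 2.2

### A. Divergences from the Test Channel

Fix a test channel $K$ and a code. Let $P$ denote the law of the source and the descriptions, with $u$ defined by (4). We omit the superscript $n$. Matrices act letter by letter, and $Q$ is extended as a product law. Densities are written $p$ under $P$ and $q$ under $Q$. Unmarked expectations and information quantities refer to $P$.

An *observation* is either $x$ itself or a vector $v=Mx+M'u+z$, where $z$ is independent i.i.d. Gaussian noise with nonsingular covariance. The same formula defines $v$ under $Q$. For $S\subseteq[L]$, possibly empty, put
$$\Delta(v|S)=\frac1n\mathbb E\log\frac{p(v|C_S)}{q(v|u_S)},\qquad W(v|S)^2=\frac1n\mathbb E\,W_2^2\big(p(\cdot|C_S),q(\cdot|u_S)\big),$$
where $W_2$ is the quadratic Wasserstein distance. Both quantities are nonnegative. They are finite because the descriptions are finite-valued. We use three standard facts, recalled in Appendix A. In each, $\zeta$ is independent Gaussian noise.

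* **(F1)** If $v'=Mv+M'u_S+\zeta$, then $\Delta(v'|S)\le\Delta(v|S)$. If also $\operatorname{Cov}\zeta\succeq\tau I$ and $0\prec\operatorname{Cov}_Q(Mv)\preceq\kappa I$, then $\Delta(v'|S)\le\frac{\kappa}{\kappa+\tau}\Delta(v|S)$.
* **(F2)** $W(v|S)^2\le2\|\operatorname{Cov}_Qv\|\,\Delta(v|S)$.
* **(F3)** If $\operatorname{Cov}\zeta\succeq\tau I$, then $\Delta(v+\zeta|S)\le W(v|S)^2/(2\tau)$.

The first lemma is Ozarow's identity, written relative to $Q$.

**Lemma 3.1.** *Let $j\notin S$, and let $g$ be an observation given which $u_S$ and $u_j$ are independent under $Q$. Then*
$$\begin{aligned}&\frac1nI(C_S;C_j)-\frac1n\mathbb E\log\frac{q(u_S,u_j)}{q(u_S)q(u_j)}\\&\qquad=\frac1nI(C_S;C_j|g)+\Delta(g|S)+\Delta(g|\{j\})-\Delta(g|S\cup j)-\Delta(g|\emptyset).\end{aligned}\tag{7}$$

*Proof.* By the chain rule,
$$I(C_S;C_j)-I(C_S;C_j|g)=\mathbb E\log\frac{p(g|C_S)\,p(g|C_j)}{p(g|C_S,C_j)\,p(g)}.$$
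By Bayes' rule and conditional independence, the corresponding ratio of $q$-densities equals $q(u_S,u_j)/(q(u_S)q(u_j))$ at every point. Subtracting gives (7). ∎

The second lemma removes a description from the conditioning.

**Lemma 3.2.** *Let $j\notin S$, and let $g,v$ be observations with*
$$\operatorname{Cov}_Q[u_j|g,u_S]\prec\operatorname{Cov}_Q[u_j|v,u_S].\tag{8}$$
*Then*
$$W(v|S)\le W(v|S\cup j)+\|F\|\big(W(g|S\cup j)+W(g|S)\big),$$
*where the matrix $F$ depends continuously on the Gaussian covariances and does not depend on the code or its length.*

*Proof.* See Appendix C.

### B. The Auxiliary Variables

Let $j\ge2$ and $z_j\sim\mathcal N(0,N_j)$, and write
$$\mathbb E_Q[u_j\,|\,x+z_j,u_{[j-1]}]=B_j(x+z_j)+B_j'u_{[j-1]}.$$
At $(K^*,N_j^*)$, condition (1) makes $u_j$ and $u_{[j-1]}$ independent given $x+z_j$. At that point $B_j'=0$, and $B_j=K_x(K_x+N_j^*)^{-1}$ is invertible. Hence $T_j=T_j(K,N_j)=B_j^{-1}B_j'$ is analytic near $(K^*,N_j^*)$ and vanishes there. Define
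$$y_j=x+z_j+T_ju_{[j-1]}.$$
Under $Q$,
$$u_j=B_jy_j+\omega_j,\qquad\omega_j\text{ independent of }(y_j,u_{[j-1]}).\tag{9}$$
So Lemma 3.1 applies with $g=y_j$ and any $S\subseteq[j-1]$. For $j=1$, put $y_1=x$, $B_1=I$ and $N_1^*=0$, so that (9) still holds.

Since the weights are distinct, (2) gives
$$0=N_1^*\prec N_2^*\prec\dots\prec N_L^*.\tag{10}$$
Define the slacks
$$\varepsilon_1=\Delta(x|\{1\}),\qquad\varepsilon_j=\frac1nI(C_{[j-1]};C_j|y_j)+\Delta(y_j|\{j\})\quad(j\ge2),$$
and let $\varepsilon=\sum_j\varepsilon_j$. The following estimate is the main step of the proof.

**Proposition 3.3.** *There are a neighborhood $\mathcal U$ of $(K^*,N_2^*,\dots,N_L^*)$ and a constant $c_0>0$ such that, at every point of $\mathcal U$ and for every code,*
$$\Delta(y_j|\emptyset)\le c_0\|T_j\|^2\varepsilon\quad(2\le j\le L),\qquad\operatorname{tr}V_S\le c_0\varepsilon\quad(\emptyset\ne S\subseteq[L]).$$

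*Proof.* We write $\lesssim$ for an inequality up to a constant that depends only on the source and the layered point. The neighborhood $\mathcal U$ will be shrunk finitely many times. We prove the following claim by induction on $j$.

**Claim $H_j$.** There are a number $t_j>0$ and a matrix $M_j\succ N_j^*$, with $M_j\prec N_{j+1}^*$ if $j<L$, such that the observation
$$v_j=(x+z_j',\ u_{[j]}+\xi_j),\qquad\operatorname{Cov}(z_j',\xi_j)=\operatorname{diag}(M_j,t_jI),$$
satisfies $\Delta(v_j|S)\lesssim\varepsilon$ for all $S\subseteq[j]$.

Steps 1 and 2 construct an observation $g$ such that
$$\Delta(g|S)\lesssim\varepsilon\quad\text{for all }S\subseteq[j].\tag{11}$$
For $j=1$, take $g=x$. Then (11) holds because $\Delta(x|\emptyset)=0$ and $\Delta(x|\{1\})=\varepsilon_1$. For $j\ge2$, assume $H_{j-1}$, put $s=2t_{j-1}$, and take
$$g=(y_j,b),\qquad b=u_{[j-1]}+\xi,\qquad\operatorname{Cov}\xi=sI,$$
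with $\xi$ independent of $z_j$.

*Step 1: the sets $S\subseteq[j-1]$ and $S=\{j\}$.* Write $v_{j-1}=(a,b')$. The vector $(a+T_jb',b')$ has the same signal part as $g$. At the layered point its noise covariance is $\operatorname{diag}(M_{j-1},t_{j-1}I)$, which is strictly smaller than $\operatorname{diag}(N_j^*,sI)$. So, after shrinking $\mathcal U$, we can obtain $g$ from it by adding independent noise. By (F1), (11) holds for $S\subseteq[j-1]$.

By (9), $q(b|y_j,u_j)=q(b|y_j)$. The chain rule therefore gives
$$\Delta(g|\{j\})=\Delta(y_j|\{j\})+\frac1nI(b;C_j|y_j)+\Delta(g|\emptyset)-\Delta(y_j|\emptyset).$$
Since $b$ is a function of $C_{[j-1]}$ and independent noise, the right side is at most $\varepsilon_j+\Delta(g|\emptyset)\lesssim\varepsilon$.

*Step 2: the sets $S\cup j$ with $S\subseteq[j-1]$.* Let $y'$ be defined like $y_j$, but with noise covariance $N_j+hI$ and coefficient $T'=T_j(K,N_j+hI)$. Since $\|T'-T_j\|\lesssim h$, we can fix $h>0$ so small that $s\|T'-T_j\|^2\le h/2$ on $\mathcal U$. Then $y'$ can be realized as
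$$y'=y_j+(T'-T_j)b+\zeta,\qquad\operatorname{Cov}\zeta=hI-s(T'-T_j)(T'-T_j)^t\succeq\tfrac h2I.$$
By (F1), there is a constant $\theta>0$ such that
$$\Delta(y'|S\cup j)\le(1-\theta)\Delta(g|S\cup j),\qquad\Delta(y'|\emptyset)\le\Delta(g|\emptyset).$$

Lemma 3.1 applies to both $g$ and $y'$, and the left side of (7) is the same in the two cases. Dropping the nonnegative terms in the identity for $y'$ shows that this left side is at least
$$-(1-\theta)\Delta(g|S\cup j)-\Delta(g|\emptyset).$$
Comparison with the identity for $g$ yields
$$\theta\,\Delta(g|S\cup j)\le\frac1nI(C_S;C_j|g)+\Delta(g|S)+\Delta(g|\{j\}).$$
Also,
$$I(C_S;C_j|g)\le I(C_S,b;C_j|y_j)\le I(C_{[j-1]};C_j|y_j)\le n\varepsilon_j.$$
Together with Step 1, this proves (11).

*Step 3: from (11) to $H_j$, for every $j\ge1$.* Using (10), choose $M^\circ\succ N_j^*$, with $M^\circ\prec N_{j+1}^*$ if $j<L$. Consider
$$v^\circ=(x+z^\circ,\ u_{[j]}+\xi^\circ),\qquad\operatorname{Cov}(z^\circ,\xi^\circ)=\operatorname{diag}(M^\circ,tI),$$
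and let $S\subseteq[j-1]$.

We first verify (8) for $g$ and $v^\circ$ at the layered point. By (9), its left side is $\operatorname{Cov}\omega_j$. Realize $x+z^\circ$ as $y_j+\zeta$, with $\operatorname{Cov}\zeta=M^\circ-N_j^*\succ0$. As $t\to\infty$, the right side of (8) tends to
$$\operatorname{Cov}\omega_j+B_j\operatorname{Cov}_Q[y_j|y_j+\zeta,u_S]B_j^t\ \succ\ \operatorname{Cov}\omega_j.$$
Fix $t$ large enough that (8) holds for all $S\subseteq[j-1]$, with $t>s$ if $j\ge2$. Shrink $\mathcal U$ so that (8) holds throughout it and the matrices $F$ are bounded.

Next, for $j\ge2$, the vector $(y_j-T_jb,\,b,\,u_j)$ has the same signal part as $v^\circ$. At the layered point its noise covariance is $\operatorname{diag}(N_j^*,sI,0)$, which is strictly smaller than that of $v^\circ$. For $j=1$, the same is true of $(x,u_1)$. After shrinking $\mathcal U$, (F1) gives
$$\Delta(v^\circ|S\cup j)\le\Delta(g|S\cup j)\lesssim\varepsilon.$$
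Combining this with (11), (F2) and Lemma 3.2, we obtain
$$W(v^\circ|S)^2\lesssim\varepsilon\quad\text{for all }S\subseteq[j].\tag{12}$$
Let $v_j$ be $v^\circ$ plus independent noise of covariance $\tau I$. If $j<L$, choose $\tau>0$ so that $M^\circ+\tau I\prec N_{j+1}^*$. Then (F3) proves $H_j$ and completes the induction.

*Step 4: the two estimates.* The Wasserstein distance dominates the distance between means. Under $p(\cdot|C_S)$ and $q(\cdot|u_S)$, the means of the first block of $v^\circ$ differ by $e_S$. So (12) with $j=L$ gives $\operatorname{tr}V_S\lesssim\varepsilon$.

For the other estimate, again write $v_{j-1}=(a,b')$. The block $a=x+z_{j-1}'$ has the same law under $P$ and $Q$. Hence $n\Delta(v_{j-1}|\emptyset)$ is the average divergence of $p(b'|a)$ from $q(b'|a)$. Talagrand's inequality, applied conditionally on $a$, gives
$$\frac1n\mathbb E\,W_2^2\big(p(b'|a),q(b'|a)\big)\lesssim\varepsilon.$$
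Keeping $a$ fixed in the coupling, we obtain $W(a+T_jb'|\emptyset)^2\lesssim\|T_j\|^2\varepsilon$. Finally, $y_j$ is $a+T_jb'$ plus independent noise of covariance $N_j-M_{j-1}-t_{j-1}T_jT_j^t$. This covariance is uniformly positive definite on a small $\mathcal U$, so (F3) gives $\Delta(y_j|\emptyset)\lesssim\|T_j\|^2\varepsilon$. ∎

### C. The Converse

For a single letter, define
$$\imath(x,u)=\sum_j\beta_j\log\frac{q(u_j|x,u_{[j-1]})}{q(u_j)}.$$

**Lemma 3.4.** *Suppose that $K$ is a stationary point of $G(\cdot\,;\beta,\Lambda)$. Then every law of $(x,u)$ with finite second moments and $\mathbb E\,xx^t=K_x$ satisfies*
$$\mathbb E\,\imath(x,u)+\sum_S\mathbb E\big[(x-\ell_S(u_S))^t\Lambda_S(x-\ell_S(u_S))\big]=G(K;\beta,\Lambda).$$

*Proof.* See Appendix D.

Take $K=K(\beta,\Lambda)$, and let $\bar\imath=\frac1n\sum_m\mathbb E\,\imath(x[m],u[m])$. The linear decoder $\ell_S(u_S)$ has averaged error matrix $D_S+V_S$. Applying Lemma 3.4 to the time-averaged law gives
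$$\bar\imath+\sum_S\operatorname{tr}(\Lambda_SD_S)=G(K;\beta,\Lambda)-\sum_S\operatorname{tr}(\Lambda_SV_S).\tag{13}$$

Put $N_L=N_L^*+\gamma I$, where $\gamma>0$ will be chosen below. Define $N_{L-1},\dots,N_2$ by (2), using the present $\beta$ and $K$. These matrices tend to $N_j^*$ as $(\gamma,\beta,\Lambda)\to(0,\beta^*,\Lambda^*)$.

With $\beta_{L+1}=0$, the chain rule gives
$$n\sum_j\beta_jR_j\ge\sum_j\beta_jH(C_j)=\sum_j(\beta_j-\beta_{j+1})I(x;C_{[j]})+\sum_{j\ge2}\beta_jI(C_{[j-1]};C_j).$$
For the first sum, use
$$I(x;C_{[j]})=n\Delta(x|[j])+\mathbb E\log\frac{q(x|u_{[j]})}{q(x)}.$$
For the second, use Lemma 3.1 with $g=y_j$. The terms containing $q$ add up to $n\bar\imath$. Given $C_{[j-1]}$, the variable $y_j$ is a known translate of $x+z_j$. After dropping the nonnegative term $\beta_2\Delta(y_2|\{1\})$, we obtain
$$\sum_j\beta_jR_j\ge\bar\imath+(\beta_1-\beta_2)\varepsilon_1+\sum_{j\ge2}\beta_j\big(\varepsilon_j-\Delta(y_j|\emptyset)\big)+\sum_{j=2}^LE_j,\tag{14}$$
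where
$$E_j=(\beta_j-\beta_{j+1})\Delta(x|[j])-\beta_j\Delta(x+z_j|[j])+\beta_{j+1}\Delta(x+z_{j+1}|[j]).$$
The last term is absent for $j=L$.

*The terms $E_j$ with $j<L$.* Let $\Theta=\Theta_{[j]}(K)$ and $\Omega=D_{[j]}+V_{[j]}$. For $z\sim\mathcal N(0,N)$ with $N\succeq0$,
$$\Delta(x+z|[j])=\tfrac12\log|2\pi e(\Theta+N)|-\tfrac1nh(x+z|C_{[j]})+\tfrac12\operatorname{tr}\big[(\Theta+N)^{-1}(\Omega-\Theta)\big].$$
Since $\Theta^{-1}-(\Theta+N)^{-1}=\Theta^{-1}(\Theta^{-1}+N^{-1})^{-1}\Theta^{-1}$ for $N\succ0$, condition (2) is equivalent to
$$(\beta_j-\beta_{j+1})\Theta^{-1}-\beta_j(\Theta+N_j)^{-1}+\beta_{j+1}(\Theta+N_{j+1})^{-1}=0.$$
Thus the trace terms in $E_j$ cancel. What remains is nonnegative by Lemma A.1.

*The term $E_L$.* A divergence from a Gaussian law splits into the divergence after matching the means and a quadratic form in the difference of the means. Data processing applies to the first parts of the two divergences in $E_L$. The quadratic parts give
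$$E_L\ge\operatorname{tr}(\Lambda^\circ V_{[L]}),\qquad\Lambda^\circ=\tfrac{\beta_L}2\big(\Theta_{[L]}^{-1}-(\Theta_{[L]}+N_L)^{-1}\big).$$

Now combine (13), (14) and Proposition 3.3, and recall that $V_{\{l\}}=0$. With $\mu=\min(\beta_1-\beta_2,\beta_L)$, we find
$$\begin{aligned}J-G\ \ge\ &\operatorname{tr}\big[(\Lambda^\circ-\Lambda_{[L]})V_{[L]}\big]\\&+\Big(\mu-c_0\sum_{j\ge2}\beta_j\|T_j\|^2-c_0\sum_{1<|S|<L}\|\Lambda_S\|\Big)\varepsilon.\end{aligned}\tag{15}$$

It remains to choose $\gamma$. Let $\mu^*>0$ be the value of $\mu$ at $\beta^*$. At $(\beta^*,\Lambda^*)$, the matrices $T_j$ tend to zero as $\gamma\to0$. Fix $\gamma>0$ so that, at $(\beta^*,\Lambda^*)$, the point $(K,N_2,\dots,N_L)$ is interior to $\mathcal U$ and the coefficient of $\varepsilon$ in (15) exceeds $\mu^*/2$. At the same point, $\Lambda^\circ\succ\Lambda^*_{[L]}$ by (3), because $N_L\succ N_L^*$.

These strict conditions persist on a neighborhood of $(\beta^*,\Lambda^*)$. There,
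$$J-G\ge\frac{\mu^*}2\varepsilon\ge\frac{\mu^*}{2c_0}\max_S\operatorname{tr}V_S.$$
This proves (5). Achievability and Lemma 2.1 then give (6). ∎

### D. Proof of Corollary 2.3

The bound on $V_S$ is (5) at $(\beta^*,\Lambda^*)$.

For the distortions, note that $\Lambda\mapsto\min_KG(K;\beta^*,\Lambda)$ is analytic near $\Lambda^*$, with gradient $(\Theta_S(K^*))_S$ at $\Lambda^*$. Apply (5) with $\Lambda^*+H$, where the $H_S$ are small and symmetric but may be indefinite. Taylor's formula gives a constant $c_2$ such that
$$\eta\ge\sum_S\operatorname{tr}\big[H_S(\Theta_S(K^*)-D_S)\big]-c_2\sum_S\operatorname{tr}H_S^2.$$
All distortions lie between $0$ and $K_x$. We may therefore take $H_S=\tau(\Theta_S(K^*)-D_S)$ for a small fixed $\tau>0$ with $c_2\tau\le1/2$. This gives $\eta\ge\frac\tau2\sum_S\operatorname{tr}\big[(\Theta_S(K^*)-D_S)^2\big]$. ∎

## IV. Scalar Gaussian Source

We first show that every test channel near a layered one is stationary for some positive multipliers.

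**Lemma 4.1.** *Let $d=1$, let $(\beta^*,K^*)$ be a layered point, and fix a neighborhood of $\Lambda^*$. For all $(\beta,K)$ sufficiently close to $(\beta^*,K^*)$, this neighborhood contains some $\Lambda$, with all $\Lambda_S>0$, such that $K=K(\beta,\Lambda)$.*

*Proof.* Regard $\ell_S$ as a vector in $\mathbb R^L$ supported on $S$. Then $\nabla_K\Theta_S=\ell_S\ell_S^t$, so stationarity reads
$$\nabla_K\sum_j\beta_jr_j+\sum_S\Lambda_S\ell_S\ell_S^t=0.\tag{16}$$
Each principal submatrix $K_S^*$ is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Hence $\ell_S=\Theta_S(K_S^*)^{-1}\mathbf 1$ is positive on $S$. It follows that, near $K^*$, the matrices $\ell_S\ell_S^t$ with $|S|\le2$ form a basis of the symmetric matrices.

Set $\Lambda_{[L]}=\Lambda^*_{[L]}-\tau$, and set $\Lambda_S=\tau^2$ for $2<|S|<L$. Then (16) determines the remaining multipliers continuously in $(\beta,K,\tau)$. At $(\beta^*,K^*,0)$ the solution is $\Lambda^*$. At $(\beta^*,K^*,\tau)$, the $(k,l)$ entry of (16) gives
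$$\Lambda_{\{k,l\}}=\tau\,\frac{\ell_{[L],k}\,\ell_{[L],l}}{\ell_{\{k,l\},k}\,\ell_{\{k,l\},l}}+O(\tau^2).$$
For a small fixed $\tau>0$, all multipliers are therefore positive and close to $\Lambda^*$. This persists for nearby $(\beta,K)$, and Lemma 2.1 identifies $K$ with $K(\beta,\Lambda)$. ∎

*Proof of Corollary 2.4.* Equation (1) defines $0<N_2^*<\dots<N_L^*$. Equation (2) then defines ratios $\beta_j^*/\beta_{j+1}^*>1$ for $j\ge2$, and we choose any $\beta_1^*>\beta_2^*$. This is a layered point with distinct weights.

For $(\beta,K)$ nearby, take $\Lambda$ from Lemma 4.1 within the neighborhood of Theorem 2.2. Any rates achievable with distortions $\Theta_S(K)$ satisfy
$$\sum_l\beta_lR_l+\sum_S\Lambda_S\Theta_S(K)\ge G(K;\beta,\Lambda).$$
Thus $\sum_l\beta_lR_l\ge\sum_l\beta_lr_l(K)$, and the test channel attains equality. ∎

*Proof of Proposition 2.5.* We use a Hermite perturbation, a technique applied to Gaussian channel problems in [14], [15].

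Let the equal weights have indices $\mathcal I=\{i,i+1,i+2\}$. By (1) and (2), all entries $K^*_{kl}$ with $k<l$ and $l\in\mathcal I$ have a common value $-a$. Moreover, $\rho=\sigma_x^2-a>0$. Let $K$ be obtained from $K^*$ by adding a small $\delta>0$ to the entries $(i+1,i+2)$ and $(i+2,i+1)$. By Lemmas 4.1 and 2.1, $K$ minimizes $G(\cdot\,;\beta^*,\Lambda)$ for some positive $\Lambda$ in the prescribed neighborhood.

For a centered Gaussian variable $u$ of variance $s^2$, write $\mathsf H_k(u)=s^k\mathrm{He}_k(u/s)$. For jointly Gaussian variables,
$$\mathbb E\,\mathsf H_k(u)\mathsf H_k(u')=k!\,(\mathbb E\,uu')^k,\qquad\mathbb E[\mathsf H_k(u)|v]=\mathsf H_k(\mathbb E[u|v]).$$
Put $f=f_i+f_{i+1}+f_{i+2}$, where
$$f_i=-2\mathsf H_k(u_i),\qquad f_{i+1}=\mathsf H_k(u_{i+1}),\qquad f_{i+2}=\mathsf H_k(u_{i+2}).$$
The three variables $u_l$, $l\in\mathcal I$, have the same conditional mean given $(x,u_{[i-1]})$. Hence $\mathbb E_Q[f|x,u_{[i-1]}]=0$. With norms in $L^2(Q)$,
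$$\|f\|^2-\sum_{l\in\mathcal I}\|f_l\|^2=2\,k!\,\big[(\rho+\delta)^k-4\rho^k\big],$$
which is positive for large $k$. By Cauchy–Schwarz,
$$\|f\|^4=\Big(\sum_{l\in\mathcal I}\big\langle\mathbb E_Q[f|u_l],f_l\big\rangle\Big)^2\le\sum_{l\in\mathcal I}\big\|\mathbb E_Q[f|u_l]\big\|^2\sum_{l\in\mathcal I}\|f_l\|^2.$$
Consequently,
$$\sum_{l\in\mathcal I}\big\|\mathbb E_Q[f|u_l]\big\|^2>\|f\|^2.\tag{17}$$
Truncate $f$ at a high level and subtract its conditional mean given $(x,u_{[i-1]})$. This makes $f$ bounded while preserving (17) and the zero conditional mean.

For small $\tau$, the law $P_\tau=(1+\tau f)Q$ has the correct source marginal. The scheme of [3], applied after fine quantization, achieves the rates $I_{P_\tau}(u_j;x,u_{[j-1]})$ with the linear decoders $\ell_S$. Let $\kappa_j$ be the divergence of $P_\tau$ from $Q$ on the variables $(x,u_{[j]})$. By Lemma 3.4, the cost of this scheme is
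$$G(K;\beta^*,\Lambda)+\sum_j\beta_j^*\big[\kappa_j-\kappa_{j-1}-\mathrm{KL}(P_{\tau,u_j}\|Q_{u_j})\big].$$
Here $\kappa_j=0$ for $j<i$, and $\kappa_j=\mathrm{KL}(P_\tau\|Q)$ for $j\ge i+2$. The three weights are equal, so the cost is at most
$$G(K;\beta^*,\Lambda)+\frac{\beta_i^*\tau^2}2\Big(\|f\|^2-\sum_{l\in\mathcal I}\big\|\mathbb E_Q[f|u_l]\big\|^2\Big)+O(\tau^3).$$
By (17), this is less than $G(K;\beta^*,\Lambda)$ for small $\tau\ne0$. ∎

## V. Conclusion

Near a layered optimum with distinct rate weights, Gaussian test channels are exactly optimal for the vector Gaussian problem with all $2^L-1$ receivers. At such an optimum, the individual and central constraints also determine the distortions of all other receivers. For a scalar source, the first conclusion fails when three rate weights coincide.

The result is local, and we have not computed the size of the neighborhood. We have also not settled the case in which some weights are equal in pairs but no three coincide.

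## Appendix A: Useful Inequalities

The first part of (F1) is data processing. For the second part, let $\Sigma=\operatorname{Cov}_Q[Mv|u_S]\preceq\kappa I$. The noise $\zeta$ contains an independent component of covariance $(\tau/\kappa)\Sigma$. After whitening, adding this component is an Ornstein–Uhlenbeck step with squared correlation $\kappa/(\kappa+\tau)$. Such a step contracts divergence from the standard Gaussian law by that factor in every dimension [16, Chapter 5].

Fact (F2) is Talagrand's inequality [17],
$$W_2^2(\nu,\mathcal N(m,\Sigma))\le2\|\Sigma\|\,\mathrm{KL}(\nu\|\mathcal N(m,\Sigma)),$$
averaged over $C_S$.

For (F3), take an optimal coupling. Then use joint convexity of divergence and the formula $\mathrm{KL}(\mathcal N(a,\tau I)\|\mathcal N(b,\tau I))=|a-b|^2/(2\tau)$. Any further noise is handled by data processing.

**Lemma A.1** ([12, Lemma 3.1]). *Let $\mu_1>\mu_2>0$, and let $\Theta,N_1,N_2\succ0$ satisfy $\mu_2(N_1^{-1}+\Theta^{-1})=\mu_1(N_2^{-1}+\Theta^{-1})$. Let $x\in\mathbb R^{nd}$ have finite second moments and a conditional density given $C$. Let $z_1,z_2$ be independent of $(x,C)$, with i.i.d. letters of laws $\mathcal N(0,N_1)$ and $\mathcal N(0,N_2)$. Then*
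$$\begin{aligned}&(\mu_1-\mu_2)h(x|C)-\mu_1h(x+z_1|C)+\mu_2h(x+z_2|C)\\&\qquad\le\tfrac n2\big[(\mu_1-\mu_2)\log|\Theta|-\mu_1\log|\Theta+N_1|+\mu_2\log|\Theta+N_2|\big].\end{aligned}$$

The proof in [12] uses the vector form of Costa's entropy power inequality [18]. That inequality can fail for noncommuting matrices. However, [12] applies it only after simultaneous diagonalization, and the commuting case is valid [19, Theorem 1].

## Appendix B: Proof of Lemma 2.1

Write $G^*(K)=G(K;\beta^*,\Lambda^*)$, and omit the stars on $\beta$, $\Lambda$ and $N_j$ in the next two displays. Let $z_j\sim\mathcal N(0,N_j)$. For any Gaussian test channel,
$$\sum_j\beta_jr_j=\sum_j(\beta_j-\beta_{j+1})I(x;u_{[j]})+\sum_{j\ge2}\beta_jI(u_{[j-1]};u_j).$$
Expanding the last mutual informations by conditioning on $x+z_j$ gives
$$G^*(K)=\text{const}+\sum_{j\ge2}\beta_jI(u_{[j-1]};u_j|x+z_j)+\sum_{l=1}^L\varphi_l(\Theta_{\{l\}})+\sum_{j=2}^L\psi_j(\Theta_{[j]}),$$
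where, with the same starred parameters,
$$\begin{aligned}
2\varphi_1(\Theta)&=2\operatorname{tr}(\Lambda_{\{1\}}\Theta)-(\beta_1-\beta_2)\log|\Theta|-\beta_2\log|\Theta+N_2|,\\
2\varphi_l(\Theta)&=2\operatorname{tr}(\Lambda_{\{l\}}\Theta)-\beta_l\log|\Theta+N_l|,\qquad l\ge2,\\
2\psi_j(\Theta)&=\beta_j\log|\Theta+N_j|-\beta_{j+1}\log|\Theta+N_{j+1}|-(\beta_j-\beta_{j+1})\log|\Theta|,\qquad j<L,\\
2\psi_L(\Theta)&=2\operatorname{tr}(\Lambda_{[L]}\Theta)+\beta_L\log|\Theta+N_L|-\beta_L\log|\Theta|.
\end{aligned}$$

Every term is minimized at $K^*$:

* The conditional mutual informations vanish there by (1).
* Each $\varphi_l$ is strongly convex on $\{0\prec\Theta\preceq K_x\}$, and it is stationary at $\Theta_{\{l\}}(K^*)$ by (3).
* For $j<L$, apply Lemma A.1 to a Gaussian vector if $\beta_j>\beta_{j+1}$. If the two weights are equal, then $N_j=N_{j+1}$ and $\psi_j=0$.
* With $\Theta^*=\Theta_{[L]}(K^*)$, the difference $\psi_L(\Theta)-\psi_L(\Theta^*)$ is $\beta_L$ times the decrease in $\mathrm{KL}(\mathcal N(0,\Theta)\|\mathcal N(0,\Theta^*))$ caused by adding $z_L$. It is therefore nonnegative.

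Suppose that the gap $\eta=G^*(K)-G^*(K^*)$ is small. Strong convexity gives $\|K_{ll}-K_{ll}^*\|^2=O(\eta)$, so the diagonal blocks are bounded. For $k<j$, the cross-covariance of $u_k$ and $u_j$ given $x+z_j$ is $K_{kj}-K_{kj}^*$. Gaussian mutual information is at least half the sum of the squared canonical correlations, so $\|K_{kj}-K_{kj}^*\|^2=O(\eta)$ as well. Hence, for some $c_3>0$ and all $K\succ0$,
$$G^*(K)-G^*(K^*)\ge c_3\min(\|K-K^*\|^2,1).\tag{18}$$

Thus $K^*$ is a stationary point with positive definite Hessian. For nearby $(\beta,\Lambda)$, the function $G$ is strictly convex on a fixed ball around $K^*$. The implicit function theorem gives its unique stationary point there, with analytic dependence on the parameters.

Finally, $r_j\ge0$ and $0\prec\Theta_S\preceq K_x$. So if $(\beta,\Lambda)$ is within $\delta$ of $(\beta^*,\Lambda^*)$, then $G\ge(1-O(\delta))G^*-O(\delta)$ uniformly in $K$. Also, $G(K^*;\beta,\Lambda)\le G^*(K^*)+O(\delta)$. For small $\delta$, (18) shows that no point outside the ball does better than $K^*$. The stationary point is therefore the global minimizer. ∎

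## Appendix C: Proof of Lemma 3.2

Under $Q$ and given $u_{S\cup j}$, write
$$g\sim\mathcal N(H_gu_j+H_g'u_S,\Sigma_g),\qquad v\sim\mathcal N(H_vu_j+H_v'u_S,\Sigma_v).$$
Put $\Gamma_g=H_g^t\Sigma_g^{-1}H_g$, and define $\Gamma_v$ likewise. Since
$$\operatorname{Cov}_Q[u_j|g,u_S]^{-1}=\operatorname{Cov}_Q[u_j|u_S]^{-1}+\Gamma_g,$$
and similarly for $v$, condition (8) says that $\Gamma_v\prec\Gamma_g$. Let $F=H_v\Gamma_g^{-1}H_g^t\Sigma_g^{-1}$. Then
$$FH_g=H_v,\qquad F\Sigma_gF^t=H_v\Gamma_g^{-1}H_v^t\preceq\Sigma_v.$$
Consider the kernel
$$g\mapsto Fg+(H_v'-FH_g')u_S+\zeta,\qquad\zeta\sim\mathcal N(0,\Sigma_v-F\Sigma_gF^t).$$
It does not depend on $u_j$, and it maps $q(g|u_{S\cup j})$ to $q(v|u_{S\cup j})$ for every $u_j$. It multiplies $W_2$ distances by at most $\|F\|$.

Fix a value of $C_S$. Let $\nu_g$ and $\nu_v$ be the mixtures of $q(g|u_{S\cup j})$ and $q(v|u_{S\cup j})$ over the conditional law of $C_j$ under $P$. The kernel maps $\nu_g$ to $\nu_v$. It also maps $q(g|u_S)$ to $q(v|u_S)$, as one sees by mixing under $Q$. The triangle inequality now gives
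$$\begin{aligned}W_2\big(p(v|C_S),q(v|u_S)\big)\le{}&W_2\big(p(v|C_S),\nu_v\big)\\&+\|F\|\Big[W_2\big(\nu_g,p(g|C_S)\big)+W_2\big(p(g|C_S),q(g|u_S)\big)\Big].\end{aligned}$$
By joint convexity of $W_2^2$, the first two distances on the right have mean squares at most $nW(v|S\cup j)^2$ and $nW(g|S\cup j)^2$. Minkowski's inequality completes the proof. ∎

## Appendix D: Proof of Lemma 3.4

Let $\Sigma$ be the covariance of $(x,u)$ under $Q$. For a positive definite $\Sigma'$ near $\Sigma$ with the same source block $K_x$, define $\widehat G(\Sigma')$ by the same mutual informations and error covariances as $G$, evaluated under $\mathcal N(0,\Sigma')$.

Under this law, $u_l=A_lx+w_l'$, with $A_l$ invertible and $w'$ independent of $x$. Replacing $u_l$ by $A_l^{-1}u_l$ leaves $\widehat G$ unchanged and produces a test channel whose noise covariance depends smoothly on $\Sigma'$. Since $K$ is stationary for $G$, the matrix $\Sigma$ is stationary for $\widehat G$.

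The left side of the identity in the lemma is an affine function of the second-moment matrix of $(x,u)$. This affine function is tangent to $\widehat G$ at $\Sigma$. Indeed, the cross-entropy against each Gaussian marginal of $Q$ is tangent to the corresponding Gaussian entropy. Likewise, the error matrix of the fixed estimator $\ell_S$ is tangent to the minimum error matrix. By stationarity, the affine function is constant on matrices with source block $K_x$. Its value at $\Sigma$ is $G(K;\beta,\Lambda)$. ∎

## References

[1] A. El Gamal and T. M. Cover, "Achievable rates for multiple descriptions," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[2] L. Ozarow, "On a source-coding problem with two channels and three receivers," *Bell Syst. Tech. J.*, vol. 59, 1980.

[3] R. Venkataramani, G. Kramer, and V. K. Goyal, "Multiple description coding with many channels," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

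[4] H. Wang and P. Viswanath, "Vector Gaussian multiple description with individual and central receivers," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[5] J. Chen, "Rate region of Gaussian multiple description coding with individual and central distortion constraints," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[6] L. Song, J. Chen, J. Wang, and T. Liu, "Gaussian robust sequential and predictive coding," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[7] Y. Xu, J. Chen, and Q. Wang, "The sum rate of vector Gaussian multiple description coding with tree-structured covariance distortion constraints," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[8] H. Wang and P. Viswanath, "Vector Gaussian multiple description with two levels of receivers," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[9] L. Song, S. Shao, and J. Chen, "A lower bound on the sum rate of multiple description coding with symmetric distortion constraints," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

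[10] K. Viswanatha, E. Akyol, and K. Rose, "Combinatorial message sharing and a new achievable region for multiple descriptions," arXiv:1512.01749.

[11] C. Tian, S. Mohajer, and S. N. Diggavi, "Approximating the Gaussian multiple description rate region under symmetric distortion constraints," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[12] G. Zhang, W. B. Kleijn, and J. Østergaard, "Bounding the rate region of vector Gaussian multiple descriptions with individual and central receivers," arXiv:1006.2996.

[13] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[14] E. Abbe and L. Zheng, "A coordinate system for Gaussian networks," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[15] J. Liu, "Stability of the Gaussian stationary point in the Han–Kobayashi region for Z-interference channels," arXiv:2209.00163.

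[16] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[17] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[18] R. Liu, T. Liu, H. V. Poor, and S. Shamai, "A vector generalization of Costa's entropy-power inequality with applications," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[19] T. A. Courtade, G. Han, and Y. Wu, "A counterexample to the vector generalization of Costa's EPI, and partial resolution," arXiv:1704.06164.
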